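# Norm Convergence of the Variation Evolving Method for Analytic Linear Time-Optimal Problems with Independent State Constraints

Claude

*Autonomous unpublished manuscript*

*Abstract:* **The Variation Evolving Method (VEM) lets the control and the terminal time of a constrained Optimal Control Problem (OCP) descend in a virtual time. We study its convergence for minimum-time transfer of a linear system to the origin, with bounded controls and affine path constraints of arbitrary order that hold strictly at the target. For analytic data, the weak form of the evolution equations has a unique global solution, and the terminal time converges at the rate $o(1/\tau)$. If the active constraints are independent almost everywhere along one optimal trajectory, the control converges in $L^2$ to an optimal control from every feasible guess. No uniqueness, bang-bang property, strict complementarity, second-order condition or arc structure is assumed. Analyticity cannot be replaced by smoothness: for a $C^\infty$ problem meeting the other assumptions, an open set of feasible guesses stays at a fixed distance from all optimal controls.**

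## I. INTRODUCTION

Zhang and Gao [1] developed the VEM to obtain a method with guaranteed convergence for state- and control-constrained OCPs. Their Theorem 5 deduces convergence from the decrease of the performance index, by applying the finite-dimensional Lyapunov theorem in function space. That step requires a compactness argument. A convex gradient flow with a minimizer converges weakly [2], but it need not converge in norm [3]. The same is true of proximal iterations [4] and alternating projections [5]. For a bounded control, this failure means ever faster oscillation whose amplitude does not decay.

The norm convergence results known to us exclude such oscillation in one of two ways. The first is a coercive control term in the cost, as in Scagliotti's theorem for unconstrained analytic problems [6]. The second is a bang-bang optimum, as in the work of Preininger and Vuong [7]. Under control constraints, weak convergence automatically becomes strong exactly at bang-bang controls [8][9]. Neither mechanism covers minimum time with state constraints. There the cost does not contain the control, and on a boundary arc the optimal control usually lies inside its bounds. It may also be nonunique or chatter [10]. Yet minimum time is the objective in both examples of [1].

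We prove that for analytic linear problems the VEM converges in norm under the usual independence condition on active constraints (Theorem 3). The idea is that a persistent oscillation could be reversed without violating the constraints or moving the terminal state. Such a reversal is incompatible with descent. We also show that the conclusion fails for smooth data (Theorem 4). Thus the guarantee in [1] does not hold in norm in its stated generality, even for linear systems.

Section II collects the tools, and Section III proves convergence. Section IV treats Euler schemes and the independence condition. Section V contains the examples, and Section VI states the limits of the results.

## II. PRELIMINARIES

### A. Moving convex sets

**Lemma 1** (Moreau [11]): Let $\mathcal D(\sigma)$, $\sigma\in[\sigma_0,\sigma_1]$, be nonempty closed convex subsets of a Hilbert space. Suppose $\operatorname{dist}(u,\mathcal D(\sigma'))\le c(\sigma'-\sigma)$ whenever $\sigma\le\sigma'$ and $u\in\mathcal D(\sigma)$. Then each point of $\mathcal D(\sigma_0)$ starts exactly one absolutely continuous curve $u(\sigma)\in\mathcal D(\sigma)$ such that, for almost every $\sigma$, $\langle u',z-u\rangle\ge0$ for all $z\in\mathcal D(\sigma)$. This curve is Lipschitz.

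**Lemma 2**: Let $\mathcal F_k$ be decreasing bounded closed convex subsets of a Hilbert space, and let $u_k\in\mathcal F_k$ satisfy

$$\|u_{k+1}-z\|\le\|u_k-z\|\qquad\text{for all }z\in\mathcal F_{k+1}.\tag{1}$$

Then $u_k$ converges weakly to some $u^*\in\bigcap\mathcal F_k$, and $\|u_k-u^*\|^2$ has a limit $\Delta$. Along any subsequence and for any $z_k\in\mathcal F_k$,

$$\liminf\,\langle u_k-u^*,z_k\rangle\ge0.\tag{2}$$

**Proof**: All weak cluster points lie in $\bigcap\mathcal F_k$, and the distance from $u_k$ to each point of this set decreases. Opial's argument [12] gives the weak limit.

Put $v_k=u_k-u^*$. For $j<k$, Eq. (1) gives

$$2\langle v_k,z_k-u^*\rangle\ge\|v_k\|^2-\|v_j\|^2+2\langle v_j,z_k-u^*\rangle .$$

Take a subsequence that realizes the lower limit and on which $z_k$ converges weakly. Let $k\to\infty$ and then $j\to\infty$. ■

### B. Path constraints and channels

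On $[0,T_0]$, with $x\in\mathbb R^n$ and $u\in\mathbb R^m$, consider

$$\dot x=A(t)x+B(t)u,\qquad x(0)=x_0,\qquad s[u]:=d(t)-C(t)x-D(t)u\ge0.\tag{3}$$

We call $s$ the slack. A control is *admissible* if $s[u]\ge0$ almost everywhere on $[0,T_0]$. Throughout, the data are smooth, and we assume

**(A1)** The inequalities in (3) imply $|u|\le M$.

For a positive-definite gain matrix $K$, put $\langle u,v\rangle=\int_0^{T_0}u^{\mathrm T}K^{-1}v\,dt$. A function is analytic on a closed interval if its restriction extends analytically to a neighborhood. The letter $c$ denotes varying positive constants.

Put $C_i^0=C_i$ and $C_i^{l+1}=\dot C_i^l+C_i^lA$. If $D_i\not\equiv0$, constraint $i$ has order $q_i=0$, and $\Gamma_i:=D_i$. Otherwise $q_i$ is the least $q\ge1$ with $\Gamma_i:=C_i^{q-1}B\not\equiv0$. We take all orders to be finite, since an analytic constraint without a finite order does not depend on the control. Then

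$$s_i^{(l)}=d_i^{(l)}-C_i^lx\quad(l<q_i),\qquad s_i^{(q_i)}=d_i^{(q_i)}-C_i^{q_i}x-\Gamma_iu.\tag{4}$$

Suppose the rows $\Gamma_i(t_0)$, $i\in I$, are independent. Complete them to a basis by constant unit rows $\Gamma_i$, indexed by a new set $I'$. Define $m$ *channels* by

$$y_i=s_i\quad(i\in I),\qquad y_i=M-\Gamma_iu,\quad q_i=0\quad(i\in I').$$

For admissible controls, $y_i$ is nonnegative and uniformly bounded in $W^{q_i,\infty}$. Let $W_0^{q,\infty}(a,b)$ consist of the $W^{q,\infty}$ functions whose derivatives of order below $q$ vanish at $a$ and $b$. For $q=0$ this is $L^\infty$. The next lemma is a version of the classical normal form [13].

**Lemma 3**: Let the data be analytic. Near $t_0$ there are analytic $S,F,f,G,Q$ and a linear differential operator $L$ with the following properties.

i) $u=S\,(y_i^{(q_i)})_i+Fx+f$.

ii) Given $\phi_i\in W_0^{q_i,\infty}(a,b)$, the increment $\delta u=S\,(\phi_i^{(q_i)})_i+F\delta x$ on $(a,b)$ changes $y$ to $y+\phi$ there. It changes the slacks outside $I$ by

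$$L\phi+QZ_\phi,\qquad Z_\phi(t)=\int_a^tG\phi .$$

Here $L\phi$ is $-D_{I^c}S\,(\phi_i^{(q_i)})_i$ plus lower derivatives with analytic coefficients.

iii) If $Z_\phi(b)=0$, the state is unchanged outside $(a,b)$.

**Proof**: Solving the channel equations for $u$ gives i). The increments of $y_i$ and of its derivatives below order $q_i$ vanish at $a$ by (4). Hence the increment of $y_i$ is $\phi_i$.

Let $\Psi$ be a fundamental matrix of $A+BF$, and let $H_i$ be the columns of $\Psi^{-1}BS$. Then

$$\Psi^{-1}(t)\,\delta x(t)=\sum_i\int_a^tH_i\phi_i^{(q_i)} .$$

Integration by parts gives ii) and iii), with $G_i=(-1)^{q_i}H_i^{(q_i)}$. ■

## III. VEM FOR LINEAR TIME-OPTIMAL PROBLEMS

### A. Problem definition

**Problem 1**: Minimize $T$ subject to (3) on $[0,T]$ and $x(T)=0$.

Let $T_0$ be the terminal time of a feasible guess, and let $T^*$ be the optimal value. We assume that the target satisfies the path constraints strictly:

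**(A2)** $d(t)>0$ on $[T^*,T_0]$.

Let $\mathcal D_T$ be the set of $u\in L^2(0,T_0)$ whose restriction to $[0,T]$ is feasible. Let $\mathcal C_T$ consist of those that vanish after $T$. By (A1) and (A2), the $\mathcal C_T$ are bounded closed convex sets of admissible controls, and they increase with $T$. By weak compactness, the optimal set $\mathcal C_{T^*}=\bigcap_{T>T^*}\mathcal C_T$ is nonempty.

**Definition 1**: An admissible control is *regular* if, for almost every $t\in(0,T^*)$, the rows $\Gamma_i(t)$ of its active constraints are linearly independent.

This is the standard rank condition [14][15], required only almost everywhere. In particular, it may fail at switching and junction times.

### B. The evolution equations

Let $\Phi$ be the fundamental matrix of $A$ with $\Phi(0)$ the identity, and put $P=\Phi^{-1}B$. The terminal condition is $x_0+\int_0^TPu=0$. Primes denote derivatives in the variation time $\tau$.

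In [1, Eqs. (53)–(54)], the velocity $(u',T')$ minimizes

$$\vartheta+\frac{\vartheta^2}{2k_f}+\frac12\|v\|^2$$

over a convex cone of pairs $(v,\vartheta)$, where $k_f>0$ is a gain. The cone is defined by the linearized active inequalities and by $\int_0^TPv+P(T)u(T)\vartheta=0$. The following weak form avoids the point value $u(T)$. Control values beyond the current terminal time are kept frozen.

**Definition 2**: A *solution of the VEM* is a locally absolutely continuous curve with $u(\tau)\in\mathcal D_{T(\tau)}$ such that, for almost every $\tau$,

$$\langle u',z-u\rangle\ge0\qquad\text{for all }z\in\mathcal D_T,\tag{5}$$

$$T'+T'^2/k_f+\|u'\|^2=0,\qquad T'<0\ \text{ if }T>T^*.\tag{6}$$

Its control is $U(\tau)=1_{[0,T(\tau)]}\,u(\tau)\in\mathcal C_{T(\tau)}$.

**Remark 1**: If $A,B$ are analytic on $[T^*,T_0]$, every feasible absolutely continuous evolution in the sense of [1] satisfies Definition 2. The cone contains $(z-u,0)$ for $z\in\mathcal D_T$, which gives (5). Scaling the minimizer gives the identity in (6). If $T>T^*$, take an optimal $u^\circ$ and a small $p$ on $[T^*,T]$ with $\int Pp=\epsilon P(T)u(T)$, which exists by analyticity. The cone contains $(u^\circ+p-u,-\epsilon)$, so the minimum is negative and $T'<0$.

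**Theorem 1**: Assume (A1) and (A2), and let $A,B$ be analytic on $[T^*,T_0]$. Every feasible guess starts exactly one solution of the VEM on $[0,\infty)$. It satisfies $T(\tau)-T^*=o(1/\tau)$ and

$$\|U(\tau_2)-z\|\le\|U(\tau_1)-z\|\qquad(\tau_1\le\tau_2,\ z\in\mathcal C_{T(\tau_2)}).\tag{7}$$

**Proof**: We may assume $T_0>T^*$. Write $h=T-T^*$.

*Step 1: shortening the horizon.* There is $\kappa>0$ such that, for all $\lambda\in\mathbb R^n$ and $T\in(T^*,T_0]$,

$$\int_{T^*}^{T^*+h/2}|P^{\mathrm T}\lambda|\,dt\ge\kappa h\max_{[T^*,T]}|P^{\mathrm T}\lambda|.\tag{8}$$

Indeed, the span of the entries of $P$ has a basis $\zeta_l$ with distinct vanishing orders $\nu_l$ at $T^*$. The functions $\sigma\mapsto h^{-\nu_l}\zeta_l(T^*+h\sigma)$ on $[0,1]$ depend continuously on $h\ge0$. They are independent on $[0,1/2]$ for every $h$, including $h=0$. Compactness gives (8).

Fix an optimal $u^\circ$. By (A2) there is $\rho>0$ such that $u^\circ+p$ is admissible whenever $|p|\le\rho$ and $p$ vanishes before $T^*$. Put $c_1=\max\{2,M/(\rho\kappa)\}$.

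Let $u\in\mathcal D_T$ and $0<\theta=c_1\delta/h\le1$. Comparing support functions by means of (8), we find such a $p$, supported in $[T^*,T^*+h/2]$, with

$$\theta\int Pp=(1-\theta)\int_{T-\delta}^TPu .$$

Consequently

$$u+\theta\,1_{[0,T]}(u^\circ+p-u)\in\mathcal D_{T-\delta}.\tag{9}$$

*Step 2: existence and uniqueness.* By (9), $\operatorname{dist}(u,\mathcal D_{T-\delta})\le c\delta/h$. Lemma 1, with $\sigma=-T$, gives a unique locally Lipschitz curve $\hat u(T)\in\mathcal D_T$ on $(T^*,T_0]$ that starts at the guess and whose velocity $w=-d\hat u/dT$ satisfies (5). Reparametrize it by

$$\tau=\int_T^{T_0}\big(1/k_f+\|w\|^2\big).\tag{10}$$

Then (6) holds. Since (6) bounds $u'$ and $T'$, the curve extends by a constant if $T^*$ is reached at a finite $\tau$.

Conversely, for any solution, $T(\tau)$ has a locally absolutely continuous inverse while $T>T^*$, because $T'<0$ almost everywhere. Lemma 1 identifies its path with $\hat u$, and (6) forces (10). Once $T=T^*$, Eq. (6) forces $u'=0$.

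*Step 3: the rate.* Apply (9) to $\hat u(T+\delta)$, insert the resulting element of $\mathcal D_T$ in (5), and let $\delta\to0$. Since $w$ vanishes after $T$,

$$h\|w\|^2\le c_1\langle w,u^\circ-\hat u\rangle+c\sqrt h\,\|w\| .$$

Hence

$$h\|w\|^2\le c_1\frac{d}{dT}\|\hat u-u^\circ\|^2+c .$$

With (10), this gives $\int_0^\infty(T-T^*)\,d\tau<\infty$. As $T$ is monotone, the rate follows.

Finally, for $z$ as in (7), Eq. (5) shows that $\|u-z\|$ does not increase on $[\tau_1,\tau_2]$. Also $\|U-z\|^2=\|u-z\|^2-\|u-U\|^2$, and the norm of the frozen part $u-U$ does not decrease. This proves (7). ■

### C. Creating uniform slack

A mixed constraint that is inactive on a set of positive measure could still be active somewhere in every interval. The next lemma removes this obstacle without any assumption on junction times. Call two admissible controls *equivalent* if they agree after $T^*$ and give the same state at $T^*$.

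**Lemma 4**: Let the data be analytic, and let $\bar u$ be regular. Almost every $t_0\in(0,T^*)$ lies in an interval $(a,b)$ with the following two properties. Lemma 3 applies on $[a,b]$ to the set $I$ of constraints active at $t_0$. Some control equivalent to $\bar u$ has all slacks outside $I$ bounded below by a positive constant on $(a,b)$.

**Proof**: *Step 1: the interval.* Up to a null set, $(0,T^*)$ is a finite union of measurable sets $E$ on which

$$I=\{i:s_i[\bar u](t)=0\},\qquad I_1=\{i\in I:t\in\operatorname{ess\,supp}s_i[\bar u]\}$$

are constant. The derivative of a Lipschitz function vanishes almost everywhere on its zero set. After removing a null set, we may therefore assume that each $t\in E$ is a density point of $E$ and a Lebesgue point of $\bar u$, that the rank condition holds at $t$, and that $s_i^{(l)}(t)=0$ for $i\in I$ and $l\le q_i$.

Fix $t_0\in E$. Let $\bar y$ be the channels of $\bar u$, and let $\bar s$ be its slacks outside $I$. For $t\in E$ near $t_0$, regard $\bar y(t)$ as a constant function. Its components in $I$ vanish.

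The highest derivatives of $\bar y$ cancel in $\bar s-L(\bar y-\bar y(t))$. This function thus depends continuously on time and on $\bar y(t)$. It equals $\bar s(t_0)>0$ when both the time and $t$ are $t_0$. So there is $c_0>0$ such that, for all $a<t_0<b$ in $E$ close enough to $t_0$,

$$\bar s-L(\bar y-\bar y(t))\ge c_0\quad\text{on }[a,b]\tag{11}$$

for all $t$ in a subset $E'\subset E\cap(a,b)$ of positive measure. Take $[a,b]$ short enough that $\bar y_i=0$ on it for $i\in I\setminus I_1$.

*Step 2: separation.* Let $\mathcal K$ be the convex set of $\phi\in\prod_iW_0^{q_i,\infty}(a,b)$ with $\phi_i\ge-\bar y_i$ for $i\in I_1$ and $\phi_i=0$ for $i\in I\setminus I_1$. The vectors $Z_\phi(b)$, $\phi\in\mathcal K$, span

$$V=\operatorname{span}\{G_i(t):t\in[a,b],\ i\in I_1\cup I'\}.$$

Consider the convex set

$$\big\{(Z_\phi(b),\ \bar s+L\phi+QZ_\phi-p):\ \phi\in\mathcal K,\ p\ge0\big\}\subset V\times L^\infty .$$

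It has nonempty interior, since it contains a simplex of $V$ times all sufficiently negative functions. If the origin is an interior point, Lemma 3 supplies the required control.

Otherwise there is a nonzero supporting functional $(\ell,\mu)\in V\times(L^\infty)^*$. It satisfies $\mu\ge0$, $\mu(\bar s)=0$, and

$$\ell^{\mathrm T}Z_\phi(b)+\mu(L\phi+QZ_\phi)\le0\qquad(\phi\in\mathcal K).$$

For an interval $\Pi$, put $\bar\mu(\Pi)=\mu(1_\Pi\mathbf 1)$, where $\mathbf 1$ is the vector of ones. Define $\eta(t)^{\mathrm T}=\ell^{\mathrm T}+\mu(1_{[t,b]}Q)$ column by column. The oscillation of $\eta$ on $\Pi$ is at most $c\bar\mu(\Pi)$, so $\eta$ has bounded variation. Uniform approximation of $Z_\phi$ by step functions gives

$$\int_a^b\eta^{\mathrm T}G\phi+\mu(L\phi)\le0\qquad(\phi\in\mathcal K).\tag{12}$$

*Step 3: an estimate for $\mu$.* Let $t\in E'$, and let $\Pi\subset[a,b]$ contain $t$ and have endpoints in $E$. Then $\phi=-1_\Pi(\bar y-\bar y(t))$ belongs to $\mathcal K$. By (11) and $\mu(\bar s)=0$, we have $\mu(L\phi)\ge c_0\bar\mu(\Pi)$.

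Replacing $\eta$ by $\eta(t)$ in (12) costs at most $c(b-a)\bar\mu(\Pi)$, with $c$ independent of $a$, $b$ and $\mu$. If $[a,b]$ was chosen short enough, it follows that

$$\frac{c_0}{2}\bar\mu(\Pi)\le\sum_{i\in I_1\cup I'}\int_\Pi\zeta_i^t\,\big(\bar y_i-\bar y_i(t)\big),\qquad \zeta_i^t(\cdot):=\eta(t)^{\mathrm T}G_i(\cdot).\tag{13}$$

For small $r$, choose such an interval $\Pi_r\supset[t-r,t+r]$ of length at most $4r$. The density and Lebesgue point properties, with Taylor's formula, give

$$\int_{\Pi_r}|\bar y_i-\bar y_i(t)|=o(r^{q_i+1}).\tag{14}$$

In particular $\bar\mu(\Pi_r)=o(r)$, so $\dot\eta=0$ on $E'$.

*Step 4: the contradiction.* At points of $E'$, the derivative of $\eta^{\mathrm T}G_i^{(l)}$ is $\eta^{\mathrm T}G_i^{(l+1)}$. Zeros with nonzero derivative are isolated, hence countable. So we can fix $t\in E'$ such that $\zeta_i^t(t)=0$ forces all derivatives of $\zeta_i^t$ to vanish at $t$. By analyticity, each $\zeta_i^t$ is then either nonzero at $t$ or identically zero.

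Call $i$ *bad* if $i\in I_1$ and $\zeta_i^t(t)>0$, or if $i\in I'$ and $\zeta_i^t(t)\ne0$. For small $r$, the other indices contribute nonpositive terms to (13) on $\Pi_r$.

Suppose there is a bad index, and take one, $i$, of least order $q$. Then $\bar\mu(\Pi_r)=o(r^{q+1})$ by (13) and (14). In channel $i$, take $\phi_i=\pm r^q\beta((\cdot-t)/r)$, with a smooth bump $\beta\ge0$ supported in $[-1,1]$ and the sign of $\zeta_i^t(t)$. The left side of (12) is at least $cr^{q+1}-o(r^{q+1})>0$. So no index is bad.

For $i\in I_1$, the point $t$ lies in the support of $\bar y_i$. Hence (13) also excludes $\zeta_i^t(t)<0$. All the functions $\zeta_i^t$ in (13) therefore vanish identically, which means $\eta(t)\perp V$. Now (13) with $\Pi=[a,b]$ gives $\mu=0$. Then $\ell=\eta(t)\in V\cap V^\perp$, contradicting $(\ell,\mu)\ne0$. ■

### D. Reversing an oscillation

**Lemma 5**: Let $N$ be a bounded open interval, let $q\ge0$, and let $\mathcal Z$ be a finite-dimensional space of functions analytic on $\bar N$. Let $y_k\ge0$ be bounded in $W^{q,\infty}(N)$, and let $g_k\to0$ weak-$*$ in $L^\infty(N)$. Suppose $\int g_ky_k^{(q)}\to\alpha>0$. Then along a subsequence there are $\phi_k$, bounded in $W_0^{q,\infty}(N)$, such that

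$$y_k+\phi_k\ge0,\qquad \int\zeta\phi_k=0\quad(\zeta\in\mathcal Z),\qquad \lim\int g_k\phi_k^{(q)}<-\alpha .$$

**Proof**: Suppose not. We pass to subsequences freely. Let $\varrho$ be the weak-$*$ limit of $g_ky_k^{(q)}$, so that $\int\varrho=\alpha$.

*Step 1: multipliers.* A diagonal argument gives $R_k\to\infty$ and $\epsilon_k\to0$ with the following property. In the convex set

$$\mathcal B_k=\{\phi\in W_0^{q,\infty}:\ \phi\ge-y_k,\ \|\phi\|_{W^{q,\infty}}\le R_k\},$$

every $\phi$ orthogonal to $\mathcal Z$ satisfies $\int g_k\phi^{(q)}\ge-\alpha-\epsilon_k$.

For large $k$, the moments of $\mathcal B_k$ against $\mathcal Z$ fill a neighborhood of zero. Otherwise some nonzero $\zeta\in\mathcal Z$ has $\int\zeta\phi\ge0$ on $\mathcal B_k$. This gives $\zeta\ge0$ and $\zeta y_k=0$. Analyticity then forces $y_k=0$, contrary to $\alpha>0$.

Convex duality thus provides $\zeta_k\in\mathcal Z$ with

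$$\mathcal L_k(\phi):=\int g_k\phi^{(q)}+\int\zeta_k\phi\ge-\alpha-\epsilon_k\qquad(\phi\in\mathcal B_k).\tag{15}$$

Applying (15) to arbitrarily large fixed multiples shows that

$$\liminf\mathcal L_k(\phi_k)\ge0\quad\text{whenever the }\phi_k\ge0\text{ are bounded in }W_0^{q,\infty}.\tag{16}$$

Let $\chi\in C_c^\infty(N)$ with $0\le\chi\le1$. The lower derivatives of $y_k$ are precompact in the uniform norm, so $\int g_k(\chi y_k)^{(q)}\to\int\chi\varrho$. Taking $\phi=-\chi y_k$ in (15) gives

$$\limsup\int\chi\zeta_ky_k\le\int(1-\chi)\varrho .\tag{17}$$

*Step 2: the size of $y_k$.* Put $\sigma_k=\|\zeta_k\|_\infty$. If $\sigma_k\to0$, apply (16) to $\chi(c-y_k)$ with $c\ge\sup_k\|y_k\|_\infty$. This gives $\int\chi\varrho\le0$ for all $\chi$, contrary to $\alpha>0$.

So we may assume that $\sigma_k$ is bounded away from zero and that $\zeta_k/\sigma_k\to\zeta\ne0$. By (16), $\zeta\ge0$. Thus $N_+=\{\zeta>0\}$ is $N$ minus a finite set.

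Fix a compact $\Sigma\subset N_+$. In (17), take $\chi$ supported in $N_+$ and equal to $1$ on $\Sigma$, and let $\chi$ increase to $1$ on $N_+$. We obtain

$$\sigma_k\int_\Sigma y_k\to0 .$$

Hence there are $\lambda_k>0$ with $\sigma_k\lambda_k\to0$ and $\lambda_k^{-1}\int_\Sigma y_k\to0$. In particular $\lambda_k\to0$.

*Step 3: truncation.* We use a one-dimensional analogue of Lipschitz truncation [16]. If $q=0$, put $\tilde y_k=\min(y_k,\lambda_k)$.

If $q\ge1$, put $r=\lambda_k^{1/q}$. Take a smooth partition of unity $\beta(t/r-l)$ subordinate to the intervals $J_l=((l-1)r,(l+1)r)$. Call $J_l\subset\Sigma$ good if $\int_{J_l}y_k\le\lambda_kr$. On a good interval, for $0\le j\le q$,

$$|y_k^{(j)}|\le c\Big(r^{-j-1}\int_{J_l}y_k+r^{q-j}\|y_k^{(q)}\|_\infty\Big)\le c\,r^{q-j}.$$

Put $\tilde y_k=\sum_{\text{good}}\beta(t/r-l)\,y_k$. The other intervals in $\Sigma$ have total length at most $4\lambda_k^{-1}\int_\Sigma y_k$.

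Let $\chi$ be supported in the interior of $\Sigma$. In both cases $0\le\tilde y_k\le c\lambda_k$, the $\tilde y_k$ are bounded in $W^{q,\infty}$, and $\tilde y_k^{(q)}=y_k^{(q)}$ on $\operatorname{supp}\chi$ outside a set of vanishing measure. Therefore $\phi_k=\chi(c\lambda_k-\tilde y_k)$ is allowed in (16), and

$$\int\zeta_k\phi_k\to0,\qquad\int g_k\phi_k^{(q)}\to-\int\chi\varrho .$$

Thus $\int\chi\varrho\le0$. Exhausting $N_+$ gives $\alpha\le0$, a contradiction. ■

### E. Convergence of the control

**Theorem 2**: Let the data be analytic and satisfy (A1). Let $\mathcal F_k$ and $u_k$ be as in Lemma 2, with each $\mathcal F_k$ a union of equivalence classes of admissible controls. Suppose that $\bigcap\mathcal F_k$ contains a regular control, and that $u_k\to0$ in $L^2(T^*,T_0)$. Then $u_k$ converges in norm.

**Proof**: Put $v_k=u_k-u^*$ and suppose $\Delta>0$. Apply Lemma 4 to the regular control. We obtain countably many disjoint intervals $N_\nu$ covering almost all of $(0,T^*)$. Each carries channels for an index set $I_\nu$, and a control $\bar u_\nu\in\bigcap\mathcal F_k$ whose slacks outside $I_\nu$ are bounded away from zero on $N_\nu$.

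On $N_\nu$, let $y_k$ be the channels of $u_k$, and put $g_k=S^{\mathrm T}K^{-1}v_k$. Along a subsequence, all the limits

$$\alpha_{\nu i}=\lim\int_{N_\nu}g_{k,i}\,y_{k,i}^{(q_i)}$$

exist. The states are precompact in the uniform norm. Hence Lemma 3 i) and (A1) give

$$\sum_i\alpha_{\nu i}=\lim\int_{N_\nu}v_k^{\mathrm T}K^{-1}v_k\ge0,\qquad\sum_\nu\sum_i\alpha_{\nu i}=\Delta .$$

So some $\alpha_{\nu i}$ is positive. Apply Lemma 5 in that channel, with $\mathcal Z$ spanned by the entries of $G_i$. It gives variations with

$$\lim\int g_{k,i}\phi_{k,i}^{(q_i)}=-\alpha_{\nu i}-\gamma,\qquad\gamma>0 .$$

Choose finitely many intervals, including this one, whose contributions to $\Delta$ add up to more than $\Delta-\gamma$. In each of their other channels, apply Lemma 5 if $\alpha_{\nu i}>0$, and take the zero variation otherwise. Lemma 3 turns these variations into uniformly bounded increments $\delta u_k$. They leave the state unchanged outside the chosen intervals, and

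$$\lim\langle v_k,\delta u_k\rangle<-\Delta .$$

Let $\bar u$ be the average of the corresponding $\bar u_\nu$, and put

$$z_k=(1-\theta)\bar u+\theta(u_k+\delta u_k).$$

On a chosen $N_\nu$, the constraints in $I_\nu$ hold because $y_k+\phi_k\ge0$. The others hold for a small $\theta>0$ independent of $k$, by the uniform slack of $\bar u$. So $z_k$ is admissible and equivalent to $(1-\theta)\bar u+\theta u_k\in\mathcal F_k$. Thus $z_k\in\mathcal F_k$. However,

$$\lim\langle v_k,z_k\rangle=\theta\big(\Delta+\lim\langle v_k,\delta u_k\rangle\big)<0,$$

which contradicts (2). ■

**Theorem 3**: Let Problem 1 have analytic data satisfying (A1) and (A2), and let at least one optimal control be regular. For every feasible guess and all gains $K$ and $k_f$, the control $U(\tau)$ of the VEM converges in $L^2$ to an optimal control. The states converge uniformly, and $T(\tau)-T^*=o(1/\tau)$.

**Proof**: For any $\tau_k\uparrow\infty$, take $\mathcal F_k=\mathcal C_{T(\tau_k)}$ and $u_k=U(\tau_k)$. By Theorem 1 and (A1), the hypotheses of Theorem 2 hold. Every such sequence converges, so $U(\tau)$ converges, and its limit lies in $\mathcal C_{T^*}$. The remaining assertions follow from (3) and Theorem 1. ■

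## IV. DISCUSSION

### A. Fixed terminal time and Euler schemes

Lemma 4 and Theorem 2 use neither (A2) nor the optimality of $T^*$. They apply to a fixed horizon on setting $T^*=T_0$.

**Corollary 1**: Let the data be analytic and satisfy (A1). Minimize $J(u)=\varphi(x(T_0))$, with $\varphi$ convex and $C^1$, over the admissible controls with $x(T_0)$ in a closed convex set. Suppose some minimizer is regular. From every feasible guess, the following converge in $L^2$ to a minimizer:

i) the projected gradient flow;

ii) its implicit Euler scheme with any constant step $h>0$;

iii) the gradient projection method with constant step $h>0$, provided $\nabla J$ is Lipschitz with constant at most $1/h$.

**Proof**: For feasible $z$, the flow satisfies $\frac12\frac d{d\tau}\|u-z\|^2\le J(z)-J(u)$. Both schemes satisfy the standard inequality [4][17]

$$\|u_{k+1}-z\|^2\le\|u_k-z\|^2+2h\big(J(z)-J(u_{k+1})\big).$$

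In each case $J$ decreases to its minimum. Apply Theorem 2 to the feasible sublevel sets $\mathcal F_k=\{J\le J(u_k)\}$, sampling the flow at arbitrary times $\tau_k\uparrow\infty$. ■

### B. When regularity is automatic

**Corollary 2**: Let $m=1$, let the data be constant, and let $(A,B)$ be controllable. Assume (A1). For all $d>0$ outside finitely many hyperplanes, the conclusion of Theorem 3 holds for every feasible initial state.

**Proof**: In companion coordinates, the constraints read $p_i(\partial_t)\xi\le d_i$, with nonzero polynomials $p_i$ of degree at most $n$. Regularity fails only if two constraints $i,j$ are active on a common set of positive measure.

On that set, $\xi^{(n)}$ is almost everywhere an affine function of the state. Both equalities may therefore be differentiated there any number of times in the approximate sense. Let $\tilde p_i,\tilde p_j$ be the quotients of $p_i,p_j$ by their greatest common divisor. Applying $\tilde p_j(\partial_t)$ to the first equality and $\tilde p_i(\partial_t)$ to the second gives

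$$\tilde p_j(0)\,d_i=\tilde p_i(0)\,d_j.\tag{18}$$

The two coefficients do not both vanish, so this is a hyperplane. ■

## V. ILLUSTRATIVE EXAMPLES

**Example 1**: Consider the chain $\xi^{(n)}=u$, with positive bounds on $|u|$ and on any of the $|\xi^{(l)}|$. Eq. (18) would require one bound, or a sum of two, to vanish. So Theorem 3 holds for every $n$ and all such bounds. This includes the first example of [1], its versions with velocity limits, and the chattering problems of [10].

**Example 2**: The next construction uses slow rotation through a sequence of planes, an idea due to Baillon [3] and Hundal [5]. The task is to produce the rotation with bounded controls and finitely many states and constraints.

**Theorem 4**: There is an instance of Problem 1 with $C^\infty$ data that satisfies the hypotheses of Theorem 1 and has a regular optimal control, with the following property. When $K$ is the identity, for all guesses in a nonempty relatively open subset of $\mathcal C_{T_0}$,

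$$\operatorname{dist}\big(U(\tau),\mathcal C_{T^*}\big)\ge\tfrac12\qquad\text{for every }\tau\ge0 .$$

**Proof**: *Step 1: the problem.* The states are $p_0,p_1,z_0,z_1,\omega$, and the controls are $u_0,u_1,v_0,v_1,w$. Initially $p=z=0$ and $\omega=-4$. On $[0,5]$,

$$\dot p_i=u_i,\qquad\dot z_i=a(t)p_i+b(t)v_i,\qquad\dot\omega=w-\beta_0(t)p_0-\beta_1(t)p_1 .$$

Here $0\le a\le1$, with $a=1$ on $[0,1]$ and $a=0$ on $[2,5]$. The function $b$ is supported in $[3,4]$ and has integral $1$. The functions $\beta_i\ge0$ will be supported in $[0,2]$.

Put $\Theta=t-4-\omega$. The constraints are $|w|\le1$, $|u_i|\le20$, $|v_i|\le20$, $p_i\ge-\pi_1(t)$, and

$$\Theta+\pi_2(t)+\sum_{j\ge0}\epsilon_j\chi_j(t)\big(\Lambda_j(z)+\gamma_{k(j)}\big)\ge0.\tag{19}$$

The smooth functions $\pi_1,\pi_2\ge0$ vanish exactly on $[0,2]$ and $[2,3]$, respectively. The smooth bump $\chi_j\ge0$ has maximum $1$ and is positive exactly on $(3-2^{-j},3-2^{-j-1})$. The linear forms $\Lambda_j$ and the positive constants are specified below.

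Along a feasible trajectory,

$$\Theta(t)=\int_0^t(1-w+\beta_0p_0+\beta_1p_1)$$

is nondecreasing and ends at $T-4$. Hence $T^*=4$, attained by the control $u^\circ$ with $w=1$ and all other components zero. Almost everywhere, the active constraints of $u^\circ$ are among $w\le1$ and $p_i\ge0$. So $u^\circ$ is regular. Conditions (A1) and (A2) hold, and $A,B$ are constant on $[4,5]$.

*Step 2: oscillating directions.* Take nested sets $F_k\subset(0,1)$, $k\ge0$, of measure at least $1/2$. Each is a finite union of disjoint closed intervals of a common length $l_k$, and $l_k$ may decrease as fast as we wish. Put $\rho_k=l_k\sqrt{|F_k|/12}$ and $i(k)=k\bmod2$.

Let $e_k$ be the control whose component $u_{i(k)}$ equals $(t_J-t)/\rho_k$ on each interval $J$ of $F_k$, where $t_J$ is the midpoint. It vanishes otherwise. Then

$$\|e_k\|=1,\qquad|e_k|\le\sqrt6,\qquad e_k\perp e_{k+1},\qquad e_k\rightharpoonup0 .$$

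The control $e_k$ produces a nonnegative $p_{i(k)}$ supported in $F_k$, with $z_{i(k)}(2)=\rho_k$. For any control $u$, integration by parts gives

$$\big|\rho_k\langle u,e_k\rangle-z_{i(k)}(2)\big|\le2\sup_{(0,2)\setminus F_k}|p_{i(k)}|.\tag{20}$$

Fix a small $\varepsilon>0$. Choose integers $n_k$, put $\delta_k=\pi/(2n_k)$, and then choose the $F_k$ so that $\rho_k$ decreases and

$$\sum_k\big(n_k\delta_k^2+n_k\rho_k+\gamma_k\big)<\varepsilon,\qquad\gamma_k:=8\rho_{k+2}/\rho_k .$$

Let $j=0,1,\dots$ enumerate the pairs $(k,l)$, $0\le l<n_k$, lexicographically. Call $k=k(j)$ the stage of $j$. With $\theta_j=l\delta_k$, define

$$f_j=\cos\theta_j\,e_k+\sin\theta_j\,e_{k+1},\qquad f_j^\perp=-\sin\theta_j\,e_k+\cos\theta_j\,e_{k+1},$$

$$\Lambda_j(z)=-\sin\theta_j\,\frac{z_{i(k)}}{\rho_k}+\cos\theta_j\,\frac{z_{i(k+1)}}{\rho_{k+1}} .$$

Then $f_{j+1}=\cos\delta_k\,f_j+\sin\delta_k\,f_j^\perp$.

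*Step 3: the remaining constants.* Let $0\le\psi_k\le1$ be smooth and positive exactly on $(0,2)\setminus F_k$. Put $\beta_i=\sum_{i(k)=i}\kappa_k\psi_k$, with $\kappa_0=\kappa_1=1$. We choose the other constants recursively, together with decreasing $\xi_j>0$ satisfying $\sum\sqrt{\xi_j}<\varepsilon$. Put $T_j=4+\xi_j$.

At index $j$, first take $\epsilon_j$ so small that the $j$th term in (19) has coefficients of $C^j$ norm at most $2^{-j}$. For $j\ge1$, require also that $\epsilon_j|\Lambda_j(z)|\le\xi_{j-1}$ whenever $|z_0|,|z_1|\le8$.

Next take $\xi_j$ so small that

$$\langle u,f_j^\perp\rangle\ge-2\gamma_k\qquad\text{for all }u\in\mathcal C_{T_j}.\tag{21}$$

This is possible whatever the later constants are. Indeed, $\Theta\le\xi_j$ on $[0,T_j]$, so (19) gives $\Lambda_j(z(2))\ge-\gamma_k-\xi_j/\epsilon_j$. The same bound gives $\kappa_k\int\psi_kp_{i(k)}\le\xi_j$, and likewise for $k+1$. The $p_i$ are nonnegative and uniformly Lipschitz on $[0,2]$. By the Arzelà–Ascoli theorem, the errors in (20) for $k$ and $k+1$ tend to zero uniformly as $\xi_j\to0$.

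After stage $k$, choose $\kappa_{k+2}>0$ such that $\kappa_{k+2}\|\psi_{k+2}\|_{C^k}\le2^{-k}$, and such that $8\kappa_{k+2}\le2^{-k-1}\xi_j$ for all $j$ treated so far. All the data are now smooth.

*Step 4: comparison controls.* For $0\le r\le8$, define a control as follows. Take $rf_j$ in the components $u_0,u_1$. Take $v_i=-z_i(2)$ on $[3,4]$ and zero elsewhere. By the supports of the $p_i$ and the choice of the $\kappa_k$,

$$\iota:=\xi_j-\int(\beta_0p_0+\beta_1p_1)\in[0,\xi_j].$$

Take $w=1-\iota$ on $[0,1]$ and $w=1$ on $[1,T_j]$. The state reaches zero at $T_j$, and $\Theta=\xi_j$ on $[2,3]$.

Only (19) remains to be checked. For its term with index $j'$, there are three cases:

- If $j'>j$, the term is at least $-\xi_j$.
- If $j'\le j$ is in the same stage, then $\Lambda_{j'}(z)=r\sin(\theta_j-\theta_{j'})\ge0$.
- If $j'$ is in a stage $k'<k$, then $\Lambda_{j'}(z)\ge-8\rho_{k'+2}/\rho_{k'}=-\gamma_{k'}$.

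So $\mathcal C_{T_j}$ contains a control of the form

$$u^\circ+rf_j+h_j,\qquad\|h_j\|\le c\big(\rho_k+\sqrt{\xi_j}\big),\tag{22}$$

where $c$ is an absolute constant.

*Step 5: the evolution.* Let $U_j$ be the control of the VEM when $T=T_j$. Put $V_j=U_j-u^\circ$ and $a_j=\langle V_j,f_j\rangle$. The conditions $\|V_0\|<2$ and $a_0>7/8$ define a relatively open set of guesses. For small $\varepsilon$ it is nonempty, by (22) with $r=1$ and $j=0$.

By (7), $\|V_j\|\le2$. Testing (7) with the control (22) for $r=8$ and index $j+1$ gives

$$a_{j+1}\ge\langle V_j,f_{j+1}\rangle-\tfrac1{16}\big(\|V_j\|^2-\|V_{j+1}\|^2\big)-\tfrac12\|h_{j+1}\| .$$

By (21),

$$\langle V_j,f_{j+1}\rangle\ge a_j-\delta_k^2-2\gamma_k\delta_k .$$

Summation yields $a_j\ge7/8-1/4-c\varepsilon\ge1/2$ for small $\varepsilon$.

Since $f_j\rightharpoonup0$, we have $\liminf\|U_j-u\|\ge1/2$ for every fixed $u$. In particular, $T^*$ is not reached at a finite $\tau$. For optimal $u$, Eq. (7) extends the bound to all $\tau$. ■

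## VI. FURTHER COMMENTS

In Example 2 the terminal time and the states converge, and the control converges weakly. Only norm convergence of the control fails. The weights $\beta_i$ vanish on a Cantor set of positive measure. Analyticity excludes exactly this in Step 2 of Lemma 5.

The convergence theorems concern linear dynamics and affine path constraints, so they do not cover the Brachistochrone example of [1]. Existence is proved for the weak form (5)–(6). We do not assert that its multipliers are functions solving the integral equation of [1]. We give no rate for the control and do not analyze discretization in $t$. Whether regularity can be dropped for analytic data remains open.

## VII. CONCLUSION

For analytic linear minimum-time problems satisfying (A1) and (A2), one regular optimal control suffices for the VEM to converge in norm from every feasible guess. The state constraints may have any order, and the optimum may be singular, chattering or nonunique. The same argument covers the projected gradient flow and its Euler schemes for convex terminal costs. With merely smooth data, the control can keep oscillating forever.
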